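# NEAR-OPTIMAL SAMPLING PLANS FOR UNBIASED MONTE CARLO ESTIMATION OF PARTITION FUNCTION RATIOS OF MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which distributions should be sampled in order to estimate the partition function ratio of two Markov random fields from $n$ exact, independent draws. We treat every $n$, every list of $n$ distributions fixed in advance, and every estimator that stays unbiased when all weights are multiplied by a common positive function. As in the classical asymptotic theory, the distributions may depend on the two fields, and hence on the ratio itself. The least relative mean square error is determined, up to universal constants and one additional draw, by a variational formula in the $L^2,L^4,\dots,L^{2^n}$ norms. For two Ising models on $s$ sites at distinct temperatures, a fixed accuracy takes $\log_2 s+O(1)$ draws. It takes $\Theta(s/\ln s)$ draws if only the reference field and one umbrella distribution are sampled. If the distributions may be chosen at random, the asymptotically optimal error is attained within a factor $1+O(n^{-1/2})$, uniformly over all pairs of fields.

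## 1. Introduction

Likelihood inference for *Markov random fields* (*MRFs*) requires ratios of *partition functions* (*PFs*). These ratios are also the factors of the Jerrum-Sinclair product estimator [2]. Potamianos [1, Theorem 1] studied the *bridge* estimator of [3] and the *umbrella* estimator of [4]. For exact, independent draws, he found the best auxiliary *probability mass function* (*pmf*) for each and compared the resulting errors. His criterion is the asymptotic *mean square error* (*MSE*), adopted as a tractable substitute for the actual MSE.

The asymptotic theory has since been taken much further. The optimal bridge is treated in [5]. Chen and Shao [6] found the best umbrella when numerator and denominator share their draws, and the adaptive method of [7] attains their constant. Intermediate distributions are optimized for particular estimators in [8] and [9]. Finite-sample results are also available. Micaletto [11] gives deviation bounds and minimax lower bounds for prescribed samplers, and Block and Shetty [12] treat a prescribed proposal. For samplers confined to a path of Gibbs distributions, [13]-[15] bound the worst-case number of draws. To our knowledge, no earlier result identifies the best samplers for a given pair of fields and a given number of draws.

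The present paper addresses this question for unbiased estimators. Unbiasedness is what allows independent estimates to be multiplied or averaged without accumulating systematic error [2], [16]. We optimize the actual MSE over all lists of $n$ samplers and all unbiased estimators, and determine it up to universal constants and one draw. As $n\to\infty$ the optimum has the Chen-Shao constant, which is at least as good as both optima of [1]. At finite $n$ the answer is different: a single umbrella, however well chosen, can need exponentially more draws than a list of distinct samplers.

We keep two features of [1, Theorem 1]: draws are exact, and the optimal samplers may depend on the unknown ratio. Our results count draws, not running time. The estimators of [1] are biased, so our main lower bound does not apply to them, but part of it extends to estimators with substantial bias.

Section 2 fixes the model. Section 3 states the main theorem and proves the lower bounds. Section 4 constructs the estimators and treats randomly chosen samplers. Section 5 compares four sampling strategies on the Ising model, and Section 6 concludes.

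## 2. Background and Notation

Let $\Omega=E^{MN}$ be the set of configurations of an $M\times N$ lattice over a finite alphabet $E$. Two MRFs are given by positive weights $A_0$ and $A_1$, with
$$\pi_i(x)=\frac{A_i(x)}{Z_i},\qquad Z_i=\sum_{x\in\Omega}A_i(x),\qquad i=0,1. \tag{1}$$
We wish to estimate $r=Z_1/Z_0$, and we assume $\pi_0\ne\pi_1$. Before Section 5, only the finiteness of $\Omega$ and the positivity of the weights are used.

For a signed measure $\mu$, write $\mu(f)=\sum_x\mu(x)f(x)$ and $\mu(S)=\mu(1_S)$. Put
$$\Delta=\pi_1-\pi_0,\qquad \ell=\pi_1/\pi_0,\qquad \delta=\ell-1,\qquad L=\sum_x|\Delta(x)|. \tag{2}$$
All norms are taken under $\pi_0$, that is, $\|f\|_p=\pi_0(|f|^p)^{1/p}$. The exponent conjugate to $2^j$ is denoted by $p_j=2^j/(2^j-1)$.

The estimators of [1] use $K$ draws in a numerator and $K$ draws in a denominator. By [1, Theorem 1], the least asymptotic MSEs of their logarithms are $v_1/K$ for the bridge and $v_2/K$ for the umbrella, where
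$$v_2=\Big[\sum_x\sqrt{\pi_0^2+\pi_1^2}\Big]^2-2\ \le\ v_1=\Big[\sum_x\frac{\pi_0\pi_1}{\pi_0+\pi_1}\Big]^{-1}-2. \tag{3}$$
With $n$ shared draws, the infimum over umbrellas is $L^2/n$, corresponding to the pmf $|\Delta|/L$ [6]. This improves on (3) at $n=2K$. Indeed, every positive pmf $\omega$ satisfies
$$L^2\le\mathrm{Var}_\omega(\Delta/\omega)\le2\,\mathrm{Var}_\omega(\pi_0/\omega)+2\,\mathrm{Var}_\omega(\pi_1/\omega),$$
and minimizing the right side gives $L^2\le 2v_2$.

A *fixed plan* is a list of pmfs $\omega_1,\dots,\omega_n$ on $\Omega$, with repetitions and zero values allowed. It produces independent draws $X_j\sim\omega_j$. An *estimator* $\hat r$ is a real function of these draws. Plan and estimator may both depend on $A_0$ and $A_1$ in any way.

Some restriction is needed to exclude the constant estimator $\hat r=r$. We use the model of Kong et al. [10], in which the base measure is unknown. A *tilt* is a function $u:\Omega\to(0,\infty)$ that multiplies $A_0$, $A_1$ and every $\omega_j$. In the tilted problem, $X_j$ has pmf $\omega_ju/\omega_j(u)$, and the ratio becomes
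$$r(u)=r\,\frac{\pi_1(u)}{\pi_0(u)}=r\Big[1+\frac{\Delta(u)}{\pi_0(u)}\Big]. \tag{4}$$
We write $\mathbf E_u$ for expectation in that problem, and $\mathbf E$ when $u\equiv1$. An estimator is *unbiased* if $\mathbf E_u\hat r=r(u)$ for every tilt $u$.

Tilting does not change ratios of unnormalized weights. The definition therefore covers every method that sees its draws only through such ratios and is unbiased for all inputs. Examples are importance sampling, the product estimator, and linked importance sampling [16], each with exact, independent draws. Finally, set
$$V(\hat r)=\mathbf E(\hat r/r-1)^2,\qquad V_n=\inf V(\hat r), \tag{5}$$
where the infimum is over all fixed plans with $n$ draws and all unbiased estimators.

## 3. Optimal Sampling Plans

Define
$$\Phi_n=\max_{f\ne0}\ \frac{\big[\pi_1(f)-\pi_0(f)\big]^2}{\|f\|_2^2+\|f\|_4^2+\|f\|_8^2+\dots+\|f\|_{2^n}^2}. \tag{6}$$
If every norm in (6) is replaced by the maximum norm, the result is the asymptotic value $L^2/n$. Our main result says that the $j$-th draw should instead be charged the $L^{2^j}$ norm.

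**Theorem 1:** *For every pair of fields (1) and every $n\ge1$,*
$$\max\Big\{\frac{L^2}{n},\ \frac{\Phi_{n+1}}{200}\Big\}\ \le\ V_n\ \le\ 30\,\Phi_n. \tag{7}$$
*The upper bound is achieved by Algorithm 1 of Section 4. Furthermore,*
$$\lim_{n\to\infty}nV_n=L^2\le2v_2\le2v_1. \tag{8}$$

Thus Algorithm 1 with $n+1$ draws is within a universal factor of every unbiased estimator under every fixed plan with $n$ draws. Hölder's inequality and the monotonicity of the norms give the explicit bounds
$$\frac{\|\delta\|_{p_n}^2}{n}\le\Phi_n\le\frac{\|\delta\|_{p_k}^2}{n-k+1},\qquad1\le k\le n. \tag{9}$$
The exponent $p_n$ equals $2$ for one draw and tends to $1$ exponentially fast.

The extra draw in (7) is immaterial once $2^n\ge\ln(1/\min_x\pi_0(x))$. In that range $\|f\|_{2^{n+1}}^2\le e\|f\|_{2^n}^2$ for all $f$, so $\Phi_{n+1}\ge\Phi_n/(1+e)$.

The lower bound rests on two lemmas. In both, the plan is fixed, $\hat r$ is unbiased and $V=V(\hat r)$. The first lemma combines the classical polynomial argument for completeness [17] with a covariance inequality as in [18].

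**Lemma 1:** *Some $\omega_j$ equals $\pi_0$; renumber so that $\omega_1=\pi_0$. Let $\mathbf E'$ denote expectation when $X_1$ is drawn from $\pi_1$ instead, the other draws being unchanged. Then every symmetric function $F$ of $X_1,\dots,X_n$ satisfies*
$$(\mathbf E'F-\mathbf EF)^2\le V\cdot\mathrm{Var}(F). \tag{10}$$

**Proof:** Unbiasedness means that, for all $u>0$,
$$\pi_0(u)\sum_{x_1,\dots,x_n}\hat r(x_1,\dots,x_n)\prod_j\omega_j(x_j)u(x_j)=r\,\pi_1(u)\prod_j\omega_j(u).$$
This is an identity of polynomials in the variables $u(x)$. The linear form $\pi_0(u)$ is irreducible and is not proportional to $\pi_1(u)$, so it is proportional to some $\omega_j(u)$. Both are normalized, hence they are equal.

Cancel this factor. The monomials $\prod_ju(x_j)$ correspond to multisets of $n$ states. Equating their coefficients gives $\mathbf E[\hat rF]=r\,\mathbf E'F$ when $F$ is the indicator of a multiset, and hence for every symmetric $F$. Therefore $\mathbf E'F-\mathbf EF=\mathrm{Cov}(\hat r/r,F)$, and (10) follows from the Cauchy-Schwarz inequality. □

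The choice $F=\sum_j\varphi(X_j)$ gives the Cramér-Rao bound
$$\Delta(\varphi)^2\le V\sum_j\mathrm{Var}_{\omega_j}(\varphi). \tag{11}$$
With $\varphi=\operatorname{sign}\delta$, it shows that $V\ge L^2/n>0$. The next lemma limits how often the plan can visit a set that is rare under $\pi_0$ without paying for it in variance.

**Lemma 2:** *Let $S\subseteq\Omega$, $\eta=\pi_0(S)$ and $\theta_i=\eta^{2^{1-i}}$. At least one of the following holds:*
$$\Delta(S)^2\le4V\theta_n, \tag{12a}$$
$$\sum_{j=1}^n\omega_j(S)\le4\sum_{i=1}^n\theta_i. \tag{12b}$$

**Proof:** Suppose that (12a) fails, and put $J=V/\Delta(S)^2$, so that $0<J<1/(4\theta_n)$. Let $G_k$ be the probability that at least $k$ of $X_2,\dots,X_n$ lie in $S$. Then $G_0=1$ and $G_n=0$.

Fix $1\le k\le n$ and put $w=G_{k-1}-G_k$. Let $F$ indicate that at least $k$ of all $n$ draws lie in $S$. Then $\mathbf EF=G_k+\eta w$ and $\mathbf E'F-\mathbf EF=\Delta(S)w$. By (10), $w^2\le J(G_k+\eta w)$, and so $w\le J\eta+\sqrt{JG_k}$. The numbers $\xi_i=G_{n-i}/J$ therefore satisfy
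$$\xi_0=0,\qquad \xi_i\le\xi_{i-1}+\sqrt{\xi_{i-1}}+\eta,\qquad 1\le i\le n.$$

We claim that $\xi_i\le3\theta_i$ whenever $\theta_i\le1/4$. For $i=1$ we have $\xi_1\le\eta=\theta_1$. For $i\ge2$ we have $\eta\le\theta_{i-1}=\theta_i^2$, and induction gives
$$\xi_i\le4\theta_i^2+\sqrt3\,\theta_i\le(1+\sqrt3)\,\theta_i\le3\theta_i.$$

If $\theta_n\le1/4$, the claim gives $1/J=\xi_n\le3\theta_n$, a contradiction. Hence $\theta_n>1/4$ and $J<1$. It follows that $G_{n-i}\le4\theta_i$ for every $i\ge1$: use the claim when $\theta_i\le1/4$, and $G_{n-i}\le1$ otherwise. Finally, $\sum_j\omega_j(S)=\eta+\sum_{i=1}^{n-1}G_{n-i}$ and $\eta\le\theta_n$, which gives (12b). □

**Proof of Theorem 1:** The upper bound in (7), and the upper bound needed for (8), are proved in Section 4. We have already shown $V\ge L^2/n$. It remains to prove $\Phi_{n+1}\le200V$.

First let $f\ge0$. Put $a_j=\|f\|_{2^j}$, $S_\lambda=\{f>\lambda\}$ and $\eta_\lambda=\pi_0(S_\lambda)$. By Markov's inequality,
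$$\eta_\lambda^{2^{-i}}\le\min\{1,(a_{i+1}/\lambda)^2\}. \tag{13}$$
Let $I$ be the set of $\lambda>0$ for which $S_\lambda$ satisfies (12a), and let $I'=(0,\infty)\setminus I$. Then $f=\varphi+\psi$, where
$$\varphi=\int_I1_{S_\lambda}\,d\lambda,\qquad\psi=\int_{I'}1_{S_\lambda}\,d\lambda.$$
By (12a) and (13),
$$|\Delta(\varphi)|\le2\sqrt V\int_0^\infty\eta_\lambda^{2^{-n}}d\lambda\le4\sqrt V\,a_{n+1}.$$

The sets $S_\lambda$ are nested, so $\psi^2\le\int_{I'}2\lambda\,1_{S_\lambda}d\lambda$. On $I'$, Lemma 2 gives (12b). Together with (13), this yields
$$\sum_j\omega_j(\psi^2)\le4\sum_{i=1}^n\int_0^\infty2\lambda\min\{1,(a_{i+1}/\lambda)^4\}\,d\lambda=8\sum_{i=1}^na_{i+1}^2.$$
Apply (11) to $\psi$ and add the two estimates. We obtain
$$|\Delta(f)|\le(4+\sqrt8)\sqrt V\Big(\sum_{j=1}^{n+1}a_j^2\Big)^{1/2}.$$
For general $f$, apply this to the positive and negative parts, whose norms are at most those of $f$. Since $4(4+\sqrt8)^2<200$, the bound follows. □

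The lower bound in (7) needs unbiasedness only under tilts that are functions of $\ell$. Under these tilts, the law of $X_j$ given $\ell(X_j)$ does not depend on $u$. We may therefore condition $\hat r$ on $\ell(X_1),\dots,\ell(X_n)$ and apply Theorem 1 on the set of values of $\ell$. This leaves $L$ unchanged. It also leaves (6) unchanged, since conditioning $f$ on $\ell$ under $\pi_0$ preserves $\Delta(f)$ and increases no norm. For one energy at two temperatures, these tilts amount to an unknown density of states, as in [14], [15].

The next theorem shows that the exponent $2^{1-n}$ of Lemma 2 persists under substantial bias. It also quantifies the loss from using only one auxiliary pmf.

**Theorem 2:** *Consider a fixed plan with $n$ draws, and suppose only that $\mathbf E_u\hat r\ge r(u)/2$ for every tilt $u$. Then every nonempty $S\subseteq\Omega$ satisfies*
$$\mathbf E(\hat r/r)^2\ge\frac{\pi_1(S)^2}{44\,n\,\pi_0(S)^\alpha} \tag{14}$$
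*with $\alpha=2^{1-n}$. If the plan uses only $\pi_0$ and one other pmf, in any proportions, then (14) also holds with $\alpha=1/(n+1)$.*

**Proof:** Put $\eta=\pi_0(S)$, $q_j=\omega_j(S)$ and $J=16\,\mathbf E(\hat r/r)^2/\pi_1(S)^2$. Since $\mathbf E\hat r\ge r/2$, we have $J\ge4$.

Let $u$ equal $y$ on $S$ and $1$ elsewhere, where $1\le y\le1/\eta$. By (4), $r(u)/r\ge y\,\pi_1(S)/2$. The likelihood ratio of the tilted draws has second moment $\prod_j\omega_j(u^2)/\omega_j(u)^2$, and
$$\frac{\omega_j(u^2)}{\omega_j(u)^2}=\frac{1-q_j+q_jy^2}{(1-q_j+q_jy)^2}\le\min\{1/q_j,\ 1+q_jy^2\}.$$
With $z=y^2$, the Cauchy-Schwarz inequality gives
$$z\le J\prod_j\min\{1/q_j,\ 1+q_jz\},\qquad 0<z\le\eta^{-2}. \tag{15}$$
The range $z<1$ is included because (15) is trivial there. Put $C=enJ$. As $16e<44$, it suffices to show $C\ge\eta^{-\alpha}$.

Order the draws so that $q_1\ge\dots\ge q_n$. Put $q_{n+1}=0$ and $P_j=\prod_{i\le j}q_i^{-1}$, with $P_0=1$. Suppose that $P_j\le C^{2^j-1}$, as holds for $j=0$. Take $z=\min\{\eta^{-2},1/(nq_{j+1})\}$ in (15). The factors with index above $j$ have product at most $e$, so $z\le eJP_j$. There are two cases.

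- If $z=\eta^{-2}$, then $\eta^{-2}\le C^{2^j}\le C^{2^n}$, as required.
- Otherwise $1/q_{j+1}\le CP_j$, so $P_{j+1}\le C^{2^{j+1}-1}$, and we repeat with $j+1$.

The first case occurs by $j=n$ at the latest.

For the second assertion, let $\omega$ be the other pmf and put $\tau=\eta^{1/(n+1)}\ge\eta$. If $\tau\ge1/2$, then $C\ge1/\tau$ trivially. If $\omega(S)\le\tau$, take $z=1/(n\tau)$ in (15) to get $C\ge1/\tau$. In the remaining case take $z=1/\eta$. Each draw from $\pi_0$ contributes a factor at most $2\le1/\tau$, and each draw from $\omega$ a factor at most $1/\tau$. Hence $J\ge\tau^n/\eta=1/\tau$. □

## 4. Algorithms

We now construct a plan that achieves (7). It uses telescoping products [2], defensive mixtures [19], and geometrically spaced exponents reminiscent of the cooling schedules in [13]. Each draw serves two purposes: it estimates one part of $\delta$, and it estimates the normalization of the next sampler.

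**PF Ratio Estimation Algorithm 1.**

- *Choose functions with $\delta_1+\dots+\delta_n=\delta$. Put $c_j=\pi_0(\delta_j)$ and $d_j=(|\delta_j|/\|\delta_j\|_{p_j})^{p_j}$, with $d_j=1$ if $\delta_j\equiv0$.*
- *Put $\rho_n=d_n$, and $\rho_j=(d_j+\rho_{j+1})/2$ for $j<n$. Put $g_j=\frac14\rho_j^{\,1-2^{1-j}}$, where $g_1\equiv\frac14$.*
- *Draw $X_j$ from $\omega_j\propto(1+g_j)\pi_0$, independently for $j=1,\dots,n$.*
- *Compute $W_1=5/4$ and $W_{j+1}=1+W_j\,g_{j+1}(X_j)/(1+g_j(X_j))$ for $j<n$.*
- *Return*
$$\hat r=r\Big[1+\sum_{j=1}^nW_j\,\frac{\delta_j(X_j)-c_j}{1+g_j(X_j)}\Big]. \tag{16}$$

The plan and the coefficients in (16) are tuned to the pair (1), and they are held fixed when the problem is tilted.

**Theorem 3:** *Estimator (16) is unbiased, and $V(\hat r)\le30\sum_j\|\delta_j\|_{p_j}^2$. The functions $\delta_j$ can be chosen so that this sum equals $\Phi_n$.*

**Proof:** For any function $\varphi$,
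$$\mathbf E_u\frac{\varphi(X_j)}{1+g_j(X_j)}=\frac{\pi_0(\varphi u)}{\pi_0((1+g_j)u)}.$$
Since $W_j$ depends only on $X_1,\dots,X_{j-1}$, induction gives $\mathbf E_uW_j=\pi_0((1+g_j)u)/\pi_0(u)$. The $j$-th summand of (16) thus has mean $\pi_0((\delta_j-c_j)u)/\pi_0(u)$. As $\sum_jc_j=\pi_0(\delta)=0$, these means add up to $\Delta(u)/\pi_0(u)$. By (4), $\hat r$ is unbiased.

Now take $u\equiv1$. Put $e_j=1-2^{1-j}$, so that $2/p_j=2e_{j+1}=1+e_j$. We have $\pi_0(d_j)=\pi_0(\rho_j)=1$. Also $g_j\ge d_j^{e_j}/8$ and, for $j<n$, $g_j\ge\rho_{j+1}^{e_j}/8$. Consequently,
$$\pi_0\Big(\frac{\delta_j^2}{1+g_j}\Big)\le8\|\delta_j\|_{p_j}^2,\qquad\pi_0\Big(\frac{g_{j+1}^2}{1+g_j}\Big)\le\frac12. \tag{17}$$

Let $\gamma_j=\pi_0(g_j)$ and $m_j=\mathbf EW_j^2/(1+\gamma_j)$. For any $\varphi$, the variable $W_j\varphi(X_j)/(1+g_j(X_j))$ has mean $\pi_0(\varphi)$ and second moment $m_j\pi_0(\varphi^2/(1+g_j))$. Hence
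$$\mathbf EW_{j+1}^2\le1+2\gamma_{j+1}+m_j/2.$$
Since $m_1=5/4$, induction gives $m_j\le2$ for all $j$.

Each summand of (16) has mean zero given the earlier draws, so the summands are orthogonal. By (17), Minkowski's inequality and $|c_j|\le\|\delta_j\|_{p_j}$,
$$V(\hat r)=\sum_jm_j\,\pi_0\Big(\frac{(\delta_j-c_j)^2}{1+g_j}\Big)\le2(\sqrt8+1)^2\sum_j\|\delta_j\|_{p_j}^2\le30\sum_j\|\delta_j\|_{p_j}^2.$$

Finally, let $f$ maximize $2\Delta(f)-\sum_j\|f\|_{2^j}^2$. Optimizing over the scale of $f$ shows that the maximum is $\Phi_n>0$, so $f\ne0$. Setting the gradient to zero gives
$$\delta=\sum_j\delta_j,\qquad \delta_j=\|f\|_{2^j}^{\,2-2^j}\,f^{\,2^j-1}.$$
Here $\|\delta_j\|_{p_j}=\|f\|_{2^j}$ and $\Delta(f)=\pi_0(\delta f)=\sum_j\|f\|_{2^j}^2$. The maximum therefore equals $\sum_j\|\delta_j\|_{p_j}^2$. □

No optimization is needed to achieve 30 times the right side of (9). It suffices to take $\delta_j=0$ for $j<k$ and $\delta_j=\delta/(n-k+1)$ for $j\ge k$.

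Theorem 1 concerns plans fixed in advance, and this restriction matters. A *random plan* selects its pmfs using an independent random seed. An *adaptive plan* may also use the earlier draws. In both cases the selection rule is the same under every tilt, the estimator may use the seed, and expectations include the seed. The next algorithm uses a random mixture weight, in the spirit of path sampling [8] and randomized debiasing [20]. Let $\nu=|\Delta|/L$ and $1\le k<n/3$.

**PF Ratio Estimation Algorithm 2.**

- *Make $n-3k$ draws from $\nu$. Let $\bar Y$ be the average of $L\operatorname{sign}\delta$ over them.*
- *Choose $t\in(0,1)$ with density $1/(2\sqrt t)$. Draw $X,X',X''$ from $\mu_t=(1-t)\pi_0+t\nu$. With $b=t\nu/\mu_t$, compute $G=4t^{-3/2}\,b(X)b(X')b(X'')$.*
- *Perform the previous step $k$ times independently, and let $\bar G$ be the average.*
- *Return $\hat r=r(1+\bar Y\bar G)$.*

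**Theorem 4:** *Under any adaptive plan with $n$ draws, every unbiased estimator has $V(\hat r)\ge L^2/n$. Algorithm 2 is unbiased and satisfies*
$$V(\hat r)\le\frac{L^2}{n-3k}\Big(1+\frac{15}{k}\Big). \tag{18}$$
*For $k=\lceil\sqrt n\rceil$ and $n\ge16$, this is $(L^2/n)(1+O(n^{-1/2}))$ with an absolute implied constant.*

**Proof:** For the lower bound, take $u=1+\epsilon\operatorname{sign}\delta$ with $0<\epsilon<1$. Every pmf $\omega$ satisfies $\omega(u^2)/\omega(u)^2\le1+\epsilon^2/(1-\epsilon)^2$. Conditioning on one draw at a time shows that the likelihood ratio $\prod_ju(X_j)/\omega_j(u)$ has variance at most $(1+\epsilon^2/(1-\epsilon)^2)^n-1$. Its covariance with $\hat r/r$ is $r(u)/r-1\ge\epsilon L/(1+\epsilon)$. Apply the Cauchy-Schwarz inequality and let $\epsilon\to0$.

For Algorithm 2, put $y=\nu(u)/\pi_0(u)$. Given $t$, the tilted mean of $b(X)$ is $\kappa=ty/(1-t+ty)$. Changing variables from $t$ to $\kappa$ gives
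$$\mathbf E_uG=\int_0^1\frac{2ty^3}{(1-t+ty)^3}\,dt=2y\int_0^1\kappa\,d\kappa=y.$$
Also $\mathbf E_u\bar Y=\Delta(u)/\nu(u)$. Independence and (4) now show that $\hat r$ is unbiased.

At $u\equiv1$, we have $0\le b\le1$, so $\mu_t(b^2)\le\mu_t(b)=t$. Hence $\mathbf EG^2\le16$ and $\mathbf E\bar G^2\le1+15/k$. Since $\mathbf E\bar Y^2=L^2/(n-3k)$, (18) follows. □

To complete the proof of (8), use $n-k$ draws for $\bar Y$, and replace $\bar G$ by the average of $|\delta|/L$ over $k$ draws from $\pi_0$. This average also has tilted mean $\nu(u)/\pi_0(u)$. We obtain a fixed plan and an unbiased estimator with
$$V(\hat r)\le\frac{L^2+\|\delta\|_2^2/k}{n-k}. \tag{19}$$
Taking $k=\lceil\sqrt n\rceil$ gives $\limsup_n nV_n\le L^2$.

## 5. Comparison on the Ising Model

The plan behind (19) uses only $\pi_0$ and one umbrella, and it is asymptotically optimal. The asymptotic criterion therefore sees no benefit in using more samplers. We now show analytically how large that benefit is at finite $n$.

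Let $E=\{-1,+1\}$ and $s=MN$. Let $U(x)$ be the sum of the products of nearest-neighbor spins, with free boundary. Take $A_i=\exp(-\beta_iU)$, where $\beta_0\ne\beta_1$ are fixed positive inverse temperatures.

**Theorem 5:** *Fix $\varepsilon\in(0,1]$ and let $s\to\infty$. The least number of draws for which some unbiased estimator has $V(\hat r)\le\varepsilon$ is:*

1. *$e^{\Theta(s)}$, for fixed plans that use only $\pi_0$ and $\pi_1$;*
2. *$\Theta(s/\ln s)$, for fixed plans that use only $\pi_0$ and one freely chosen pmf;*
3. *$\log_2s+O(1)$, for arbitrary fixed plans;*
4. *$O(1)$, for random plans.*

*The implied constants depend only on $\beta_0$, $\beta_1$ and $\varepsilon$.*

**Proof:** We first show that, for some constants $a,a'>0$ and all $s\ge2$,
$$\max_x\ell(x)\le e^{as},\qquad\sum_x\sqrt{\pi_0\pi_1}\le e^{-a's}. \tag{20}$$
The first bound follows from $|U|\le2s$ and $\min\ell\le1$. For the second, let $\zeta(\beta)$ be the logarithm of the PF. Then
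$$\ln\sum_x\sqrt{\pi_0\pi_1}=\zeta\Big(\frac{\beta_0+\beta_1}2\Big)-\frac{\zeta(\beta_0)+\zeta(\beta_1)}2\le-\frac{(\beta_1-\beta_0)^2}{8}\min_\beta\mathrm{Var}_\beta(U),$$
where $\beta$ ranges between $\beta_0$ and $\beta_1$.

Condition on the spins of the even checkerboard sites. The odd spins are then independent. An odd site whose neighbors sum to $m$ contributes $m^2/\cosh^2(\beta m)$ to the conditional variance of $U$. Given all other spins, any one spin takes either value with probability bounded below. Hence $m\ne0$ with probability bounded below, and $\mathrm{Var}_\beta(U)$ is at least a constant times $s$. This proves (20).

Put $S=\{\pi_1>\pi_0\}$ and $\eta=\pi_0(S)$. By (20), $\eta+\pi_1(S^c)\le e^{-a's}$. In particular, $\pi_1(S)\ge\Delta(S)\ge1/2$ for large $s$.

*Part 1.* Inequality (11) with $\varphi=1_S$ gives $1/4\le\varepsilon ne^{-a's}$. Conversely, importance sampling from $\pi_0$ has $V\le e^{as}/n$.

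*Part 2.* Theorem 2 gives $e^{a's/(n+1)}\le352n$, so $n=\Omega(s/\ln s)$.

For the converse we use a geometric series, a standard device for estimating reciprocals [21]. Let $K\ge16$, and put
$$t=K^{-1/2},\qquad \omega=(1-t)\pi_0+t\pi_1,\qquad b=t\pi_1/\omega.$$
Let $\bar b$ be the average of $b$ over $K$ draws from $\omega$. Make $K$ further draws from $\omega$, and let $B_j$ be the product of $b$ over the first $j$ of them, with $B_0=1$. Make one draw $X$ from $\pi_0$, and set
$$\frac{\hat r}{r}=\frac{1-t}{t}\,\bar b\sum_{j=0}^{K-1}B_j+B_K\,\ell(X).$$
Under a tilt, write $y=r(u)/r$. Then $b$ has mean $\kappa=ty/(1-t+ty)$, and $\mathbf E_u\hat r/r=y(1-\kappa^K)+\kappa^Ky=y$. So $\hat r$ is unbiased.

At $u\equiv1$, we have $\mathbf EB_j^2\le t^j$. The factor $(1-t)\bar b/t$ has mean $1-t$ and variance at most $1/(Kt)=t$. It is thus within $2\sqrt t\le1$ of $1$ in root mean square. The sum $\sum_{j=1}^{K-1}B_j$ has root mean square at most $2\sqrt t$. By independence and Minkowski's inequality,
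$$\sqrt{V(\hat r)}\le6K^{-1/4}+K^{-K/4}e^{as}.$$
This tends to zero for $K=\lceil8as/\ln s\rceil$.

*Part 3.* Take $f=1_S$ in (6), and put $\theta=\eta^{2^{-n}}$. The denominator of $\Phi_{n+1}$ is at most $\theta/(1-\theta)$. If $V_n\le1$, then (7) gives $(1-\theta)/(4\theta)\le200$, so $\theta\ge1/801$. Hence $2^n\ge a's/\ln801$.

Conversely, let $k=\lceil\log_2s\rceil$. Then $\|\ell\|_{p_k}\le(\max\ell)^{2^{-k}}\le e^a$. By (7) and (9),
$$V_n\le\frac{30(1+e^a)^2}{n-k+1},$$
which is less than $\varepsilon$ for some $n=k+O(1)$.

*Part 4.* This follows from (18), since $L\le2$. □

The separation between parts 2 and 3 does not depend on exact unbiasedness. Suppose only that $\mathbf E_u\hat r\ge r(u)/2$ for all $u$, and that $V(\hat r)\le1$. Then $\mathbf E(\hat r/r)^2\le4$, and Theorem 2 gives $e^{a's\alpha}\le704n$. One still needs $\Omega(s/\ln s)$ draws in part 2, and $(1-o(1))\log_2s$ draws in part 3.

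## 6. Conclusions and Future Work

For unbiased estimation from exact draws, Theorem 1 replaces the asymptotic optimization of [1] by an optimization of the actual MSE over all fixed sampling plans. The answer is sharp up to universal constants and one draw, and its limit is the Chen-Shao constant. On the Ising model, the best fixed plan needs exponentially fewer draws than the best plan with a single umbrella. Random plans reach the asymptotic constant uniformly over all pairs of fields.

Several questions remain open. We do not know whether $\Phi_{n+1}$ can be replaced by $\Phi_n$ in (7) for all $n$, with a universal constant. Our lower bounds use tilts that need not preserve the neighborhood system, so they do not cover estimators that exploit locality. Finally, the samplers of Section 4 depend on quantities that are unknown in practice. Learning them, and drawing from them by Markov chains, carry costs that we have not analyzed.
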